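\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{The factorial cost of estimating a pivotal probability in Instant Runoff Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study how quickly one can estimate the probability that a ballot changes the winner of an Instant Runoff Voting election. There are $\kappa$ candidates and a Poisson electorate of expected size $n$. Unless the Exponential Time Hypothesis fails, no algorithm with worst-case running time $\kappa^{o(\kappa)}n^{O(1)}$ can approximate this probability within a factor of $\exp(n^{1-\varepsilon})$, find its exponential rate of decay to within $1$, or decide whether casting a given ballot is better than abstaining. This holds even if each voter ranks at most two candidates. For the rate of decay the bound is tight up to the constant in the exponent: $(\kappa!)^2$ convex programs suffice, provided that the given ballot and all one-candidate ballots have positive expected counts. The difficulty comes from correlation between rounds, which the formula of Baltz (2022) assumes away. I also construct two four-candidate electorates, with identical expected vote totals in every possible round, in which one pivotal probability is roughly the cube of the other.
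\end{abstract}

\section{Introduction}

As more jurisdictions adopt Instant Runoff Voting (IRV), more researchers want to apply the calculus of voting to it. That calculus runs on pivotal probabilities. Under Single-Member District Plurality (SMDP) these are easy to compute, because a vote matters only when two candidates are level in first place. Under IRV they depend on the whole order of elimination. \citet{eggers24} compute them for small fields, and \citet{baltz22} gives an expression for any number $\kappa$ of candidates. His expression sums over elimination orders, so it has factorially many terms. It also assumes that comparisons of vote totals are independent, both within and across rounds. He attributes its size to IRV itself, and suggests that a reader who dislikes the assumptions can substitute joint probabilities. Can the formula be made both short and correct?

The known hardness results do not settle this. \citet{bartholdi91} proved that finding a manipulative IRV ballot is NP-complete when all other ballots are known, but that problem can be solved in time $O(1.62^\kappa)$, up to polynomial factors, without listing the elimination orders \citep{conitzer07}. Winning probabilities are \#P-hard under various rules when each voter has her own distribution \citep{hazon12,imber21}. \citet{xia21} characterizes the asymptotic likelihood of ties with $\kappa$ held fixed. Algorithms for the IRV margin of victory search through elimination orders \citep{magrino11,blom15}, and \citet{hillebrand26} prove a hardness-of-approximation result for that margin. To my knowledge, no superexponential lower bound was known for pivotal probabilities. Reductions that rely on a fixed block of ballots also face an obstacle in a Poisson electorate. No block is fixed there, and the larger a block is, the more easily it drifts by a given number of votes.

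This paper makes three contributions. The main one is a lower bound. Under the Exponential Time Hypothesis (ETH), the running time $\kappa^{\Omega(\kappa)}$ cannot be avoided in the worst case, even if we allow polynomial time in the number of voters and accept an error factor that is nearly exponential in that number. The same cost applies to a voter who only wants to know whether a ballot helps or hurts her. The bound holds as soon as voters may rank a second candidate, whereas with one ranking IRV is just SMDP.

Second, I give an algorithm for the exponential rate at which the pivotal probability decays in a large electorate, its \emph{magnitude} \citep{myerson00}. It makes no independence assumption across or within rounds, and its running time matches the lower bound up to the constant in the exponent.

Third, I locate the source of the difficulty. With the independence assumptions, the factorial in Baltz's formula can be removed by a recursion over sets of candidates. Without them, expected vote totals do not even determine the magnitude. The main construction exploits this dependence: it stores a satisfiability problem in the correlations between rounds.

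\section{Pivotal probabilities in a Poisson electorate}

\subsection{Notation and assumptions}

Let $C$ be a set of $\kappa\ge2$ candidates. A ballot lists between $1$ and $L$ distinct candidates, and a \emph{bullet} lists one. A \emph{poll} is an explicit list $\B$ of $T$ ballot types, with a positive integer $\lambda_\sigma$ for each $\sigma\in\B$. Put $n=\sum_\sigma\lambda_\sigma$. Following \citet{myerson98}, the numbers $X_\sigma$ of ballots cast are independent Poisson variables with means $\lambda_\sigma$.

For a profile $x\in\mathbb{R}_{\ge0}^{\B}$ and a set $R$ of remaining candidates, $v_a(R,x)$ is the total of the ballots whose highest-ranked member of $R$ is $a$. A ballot naming no member of $R$ is exhausted. Each round eliminates a candidate with the smallest total, until one candidate remains. Ties are broken by a uniformly random priority order drawn in advance.

Let $p(\lambda,\beta)$ be the probability that adding one ballot $\beta$ changes the winner, with the same priority order used in both counts. Throughout, I assume that \emph{$\B$ contains $\beta$ and all $\kappa$ bullets}. The hard instances below satisfy this assumption. The magnitude is
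\[
m(\lambda,\beta)=\lim_{\tau\to\infty}-\frac1\tau\ln p(\tau\lambda,\beta),
\]
where $\tau$ runs over the positive integers.

I use ETH in its standard form for clauses: satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ \citep{ipz01}.

\begin{theorem}\label{thm:lower}
Assume ETH, and fix $L\ge2$ and $0<\varepsilon<1$. No algorithm running in time $\kappa^{o(\kappa)}n^{O(1)}$ can do any one of the following for all polls, even when $\beta$ is a bullet:
\begin{enumerate}
\item[(a)] compute $\ln p(\lambda,\beta)$ to within $n^{1-\varepsilon}$;
\item[(b)] compute $m(\lambda,\beta)$ to within $1$;
\item[(c)] given utilities in $\{-1,0,1\}$ for the candidates, decide whether casting $\beta$ has higher expected utility than abstaining.
\end{enumerate}
If $L\ge4$, then (a) and (b) remain impossible in this time on polls with $n\le\kappa^{K}$, for a constant $K$ depending only on $\varepsilon$.
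\end{theorem}

\begin{theorem}\label{thm:upper}
For every $L$, the magnitude exists. It can be computed to within $\delta$ in time $(\kappa!)^2$ times a polynomial in the input length and $\log(1/\delta)$.
\end{theorem}

Both proofs measure how unlikely a profile is by its \emph{cost}
\[
I(x)=\sum_{\sigma}\Big(x_\sigma\ln\frac{x_\sigma}{\lambda_\sigma}-x_\sigma+\lambda_\sigma\Big).
\]
This function is convex and continuous, and its sublevel sets are compact. Each summand obeys the elementary bounds
\begin{equation}\label{eq:quad}
\frac{(y-\mu)^2}{2\max(y,\mu)}\le y\ln\frac y\mu-y+\mu\le\frac{(y-\mu)^2}{\mu}.
\end{equation}
The next lemma is the usual Poisson large-deviation estimate, with explicit errors.

\begin{lemma}\label{lem:ld}
Let $X$ be drawn from the poll $\tau\lambda$.
\begin{enumerate}
\item[(a)] For $\xi\ge0$, $\prob(I(X/\tau)\ge\xi)\le e\,(2+2\tau\xi)^T e^{-\tau\xi}$.
\item[(b)] If $\tau x$ is a nonnegative integer vector, then $\prob(X=\tau x)\ge e^{-\tau I(x)}\prod_\sigma\big(e\sqrt{1+\tau x_\sigma}\big)^{-1}$.
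\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_\sigma$ be the $\sigma$-summand of $\tau I(X/\tau)$. Chernoff's bound on each tail gives $\prob(Y_\sigma\ge y)\le2e^{-y}$. Hence $\mathbb{E}e^{(1-\delta)Y_\sigma}\le2/\delta$ for $0<\delta\le1$. Independence and Markov's inequality, with $\delta=1/(1+\tau\xi)$, give (a). Part (b) follows from $j!\le e\sqrt{1+j}\,(j/e)^j$.
\end{proof}

\subsection{Expected vote totals}

Let us first see what the independence assumptions buy. Consider a sum over pairs of elimination orders that agree until the remaining set is $R$, then drop different candidates $a$ and $a'$, and end with winners $w$ and $w'$. Suppose that each pair is weighted by a product. There is a factor $\gamma(R,a,a',w,w')$ for the round in which the orders part. Every other round of the common beginning, and of each continuation, contributes a factor $\omega(R',b)$, where $b$ is the candidate dropped from $R'$.

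Baltz's direct and indirect sums both have this form, when each total is read in the round in which it is compared. There $\omega(R',b)$ is the product of the probabilities that $b$ trails each rival in $R'$. The factor $\gamma$ collects the probabilities for the tied round and the conditions on the ballot and the winners.

\begin{proposition}
Any such sum can be evaluated with $O(2^\kappa\kappa^4)$ arithmetic operations and evaluations of $\omega$ and $\gamma$.
\end{proposition}

\begin{proof}
Use the subset recursion of \citet{held62}. Set $V(C)=1$ and $W(\{b\},w)=\one[b=w]$, and otherwise
\[
V(R)=\sum_{b\notin R}V(R\cup b)\,\omega(R\cup b,b),\qquad
W(R,w)=\sum_{b\in R}\omega(R,b)\,W(R\setminus b,w).
\]
The sum equals $\sum V(R)\,\gamma(R,a,a',w,w')\,W(R\setminus a,w)\,W(R\setminus a',w')$, taken over $R,a,a',w,w'$.
\end{proof}

This speed comes at a price, which already appears with four candidates. The example below adapts the classical observation that choice shares do not identify a distribution over rankings \citep{fishburn98}.

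\begin{proposition}\label{prop:example}
For each positive integer $N$ there are polls $\lambda^+,\lambda^-$ with $\kappa=4$ and $L=3$, and a bullet $\beta$, such that $v_a(R,\lambda^+)=v_a(R,\lambda^-)$ for all $R$ and $a\in R$, while $m(\lambda^-,\beta)/m(\lambda^+,\beta)\to3$ as $N\to\infty$.
\end{proposition}

\begin{proof}
The candidates are $a,b,c,d$, and $\beta=(c)$. Both polls contain
\[
(a):3N+7,\quad (b):1,\quad (b,a):3N,\quad (c):35N,\quad (d):35N+10.
\]
The poll $\lambda^+$ adds $15N$ each of $(a,b,d)$ and $(b,a,c)$. The poll $\lambda^-$ adds $15N$ each of $(a,b,c)$ and $(b,a,d)$. Third choices count only when $a$ and $b$ are both out, so all expected totals agree.

By \eqref{eq:quad}, a profile of cost at most $1$ is within $O(\sqrt N)$ of the poll. For large $N$, the first candidate dropped is then $a$ or $b$. If it is $b$, then $a$ rises to about $36N$ and wins. If it is $a$, then $b$ rises to about $33N$ and is dropped next, leaving $c$ and $d$ near $50N$.

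Let $Z_1$ be the first-round lead of $b$ over $a$, and let $Z_2$ be the lead of $c$ over $d$ when only they remain. Among these profiles, at scale $\tau$, the ballot $\beta$ can be pivotal only if $Z_1\ge0$ and $-1/\tau\le Z_2\le0$. It is pivotal with probability $1/2$ if $Z_1>0$ and $Z_2=0$. By Lemma~\ref{lem:ld}, the magnitude is the minimum of $I$ on $\{Z_1\ge0,\ Z_2=0\}$.

This minimum is $O(1/N)$, since it suffices to add a bounded number of $(b,a)$ and $(c)$ ballots. At such a cost, $I(x)=(1+o(1))\sum(x_\sigma-\lambda_\sigma)^2/(2\lambda_\sigma)$, so we have a least-squares problem. Under $\lambda^\pm$ the leads have means $-6$ and $-10$, variances $36N+8$ and $100N+10$, and covariance $\pm30N$. Their correlation tends to $\rho=\pm\frac12$. The minimum is therefore asymptotic to
\[
\min_{y\ge1}\frac{y^2-2\rho y+1}{2(1-\rho^2)N}=\frac1{(1+\rho)N},
\]
which is $2/(3N)$ for $\lambda^+$ and $2/N$ for $\lambda^-$.
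\end{proof}

So any formula that uses only expected vote totals is wrong, on $\tau\lambda^+$ or on $\tau\lambda^-$, by a factor exponential in $\tau$. This conclusion does not rely on ETH.

\section{The factorial lower bound}

I now build an election in $k$ steps. In each step, chance selects one of $k$ items, so the count spells out a permutation $\pi$ of $[k]=\{1,\dots,k\}$. Each selection sets the expected margins in several close contests, which I call \emph{tests}. Our voter matters only if the underdog survives every test. Some ballots count in two tests, and the resulting correlations make the likelihood of this string of upsets depend on $\pi$ in a way that we can control.

\subsection{Candidates and ballots}

Fix integers $k\ge2$ and $H\ge1$. Write $O_*(y)$ for a quantity of absolute value at most $(2kH)^{O(1)}y$, with an absolute constant in the exponent. Let $N=(2kH)^{c_0}$. The hidden exponents will not depend on $c_0$, so I take $c_0$ to be an integer constant large enough that $N$ dominates all hidden factors. Put
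\[
M=N^{10},\qquad U=N^9.
\]

Each item $i\in[k]$ has two \emph{selectors}, $a_i$ and $b_i$. Some items, but not all, are designated \emph{blank}. Each step $r\in[k]$ has five tests $t=(r,j)$, $j\in[5]$, and tests are ordered lexicographically. Test $t$ has two candidates, $d_t$ and $\bar d_t$. There are also two \emph{flags}, $f_+$ and $f_-$, and one further candidate $c$. Thus $\kappa=12k+3$. Our voter's ballot is $\beta=(c)$.

Test $t=(r,j)$ has a level $\ell_t=M+(10r+j)U$. It also has positive weights $\theta_t(i)=O_*(N^{-3})$, to be chosen later, which define the handicaps
\[
h_t(i)=\lceil2\ell_t\theta_t(i)\rceil=O_*(N^7).
\]
The main part of the poll, the \emph{frame}, is as follows.

\begin{center}
\begin{tabular}{llp{8.2cm}}
\hline
First choice & Ballots & How many of them name a second choice\\
\hline
$a_i$ & $M+10U$ & $10U$ for each $a_j$ and each $b_j$ with $j\ne i$; $h_t(i)$ for each $d_t$; $U$ for $f_-$ if $i$ is blank, and for $f_+$ otherwise\\
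$b_i$ & $M+18U$ & $h_t(i)$ for each $\bar d_t$; $U$ for $f_+$ if $i$ is blank, and for $f_-$ otherwise\\
$d_t$ & $\ell_t$ & none\\
$\bar d_t$ & $\ell_t$ & $M/2$ for $d_t$\\
$f_\pm$ & $M+16U$ & $M/4$ for $f_\mp$\\
$c$ & $\frac54M+(16+k)U$ & none\\
\hline
\end{tabular}
\end{center}

The other ballots in each row are bullets, and there are at least $M/3$ of them. To the frame I will add \emph{links}. These are $O_*(1)$ further ballot types, with total expected count $O_*(N^8)$, that name neither $c$ nor a flag.

The \emph{schedule} of a permutation $\pi$ eliminates the following candidates in step $r$, for $r=1,\dots,k$:
\begin{enumerate}
\item the selector $a_{\pi(r)}$;
\item $d_t$ and then $\bar d_t$, for $t=(r,1),\dots,(r,5)$ in turn;
\item in step 1 only, the flag $f_+$ if $\pi(1)$ is blank, and $f_-$ otherwise;
\item the selector $b_{\pi(r)}$.
\end{enumerate}
Apart from $c$, it leaves only $f_-$ if $\pi(1)$ is blank, and only $f_+$ otherwise.

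I require the links to be \emph{balanced}, which means two things along every schedule. At the start of each step, they give equal expected support to all remaining $a_i$. When test $t$ is reached, they give equal expected support to $d_t$ and $\bar d_t$.

\subsection{The elimination order}

Candidate $c$ appears only on bullets, so $c$ has no effect on the order in which the others are dropped. Call the count without $c$ the \emph{inner count}. Let $F(x)$ be the total of its winner once all the other inner candidates are out, and let $x_c$ be the number of bullets for $c$.

Totals never decrease, and a candidate is dropped only when no one has fewer votes. So every total in the inner count is at most $F(x)$. It follows that $c$ wins if $x_c>F(x)$, and the inner winner wins if $x_c<F(x)$. On an integer profile, then, $\beta$ can be pivotal only if $x_c\in\{F(x)-1,F(x)\}$, and it can only replace the inner winner by $c$. If $x_c=F(x)$, it does so with probability at least $1/2$.

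\begin{lemma}\label{lem:order}
Suppose $I(x)\le N^5$. The inner count follows the schedule of some permutation, either to the end or until it drops $\bar d_t$ instead of $d_t$ at some test. In the latter case, $F(x)>x_c+1$.
\end{lemma}

\begin{proof}
Every $\lambda_\sigma$ is at most $2M$, so \eqref{eq:quad} gives $|x_\sigma-\lambda_\sigma|\le N^8$ for all $\sigma$. These deviations, the handicaps and the links together change any total by $O_*(N^8)$, which is less than $U/3$.

Ignore them for a moment, and say that a total of $M+yU$ has height $y$. Suppose that a schedule has been followed up to the start of step $r$. The remaining $a_i$ then have height $10r$, and the remaining $b_i$ have height $10r+8$. The candidates of a future test $(r',j)$ have height $10r'+j$. If $r=1$, both flags have height $16$. So some $a_i$ is dropped, and we set $\pi(r)=i$.

This lifts the other $a_j$ to height $10r+10$ and the other $b_j$ to $10r+18$, but leaves $b_i$ at $10r+8$. If $r=1$, it lifts one flag to $17$. The lowest candidates are now the five test pairs of step $r$, in order. If $d_t$ is dropped at its test, then $\bar d_t$ is alone at the bottom and is dropped next.

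After the tests of step 1, the flag at height $16$ is dropped. The other flag rises above $5M/4$, and so outlasts the rest of the schedule. Finally $b_i$ is dropped, which restores the situation assumed for step $r+1$. Every comparison that decided an elimination had a gap of at least $U$, apart from those among the $a_i$ and those within a test pair. The ignored terms cannot reverse such a gap.

If instead $\bar d_t$ is dropped at its test, then $d_t$ gains about $M/2$ votes. Hence $F(x)\ge1.4M$, whereas $x_c\le1.3M$.
\end{proof}

\subsection{The pivotal probability}

Fix $\pi$. For $t=(r,j)$, abbreviate $\theta_t=\theta_t(\pi(r))$ and $h_t=h_t(\pi(r))$. When the schedule reaches test $t$, let $\zeta_{t\sigma}$ be $+1$ if ballot $\sigma$ counts for $\bar d_t$, $-1$ if it counts for $d_t$, and $0$ otherwise. The lead of $\bar d_t$ is then
\[
Z_t(x)=\sum_\sigma\zeta_{t\sigma}x_\sigma .
\]
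At that moment $a_{\pi(1)},\dots,a_{\pi(r)}$ and $b_{\pi(1)},\dots,b_{\pi(r-1)}$ are out. The handicaps of all items but $\pi(r)$ cancel, and the links are balanced, so $Z_t(\lambda)=-h_t$. Define
\begin{equation}\label{eq:E}
\phi_\sigma=\sum_t\theta_t\zeta_{t\sigma},\qquad
E(\pi)=\sum_t\ell_t\theta_t^2-\frac12\sum_{\text{links }\sigma}\lambda_\sigma\phi_\sigma^2 .
\end{equation}
Note that $\phi_\sigma=O_*(N^{-3})$ and $E(\pi)=O_*(N^4)$. The next lemma shows that $E(\pi)$ is essentially the cost of all the upsets along this schedule.

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item[(a)] If $Z_t(x)\ge0$ for every $t$, then $I(x)\ge E(\pi)-O_*(N)$.
\item[(b)] There is an integer profile $x$ with $I(x)=E(\pi)+O_*(N)$ and $x_c=F(x)$, whose inner count follows the schedule of $\pi$ without ties.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda'_\sigma=\lambda_\sigma e^{\phi_\sigma}$, and let $I'\ge0$ be the cost function of $\lambda'$. Directly from the definitions,
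\[
I(x)=I'(x)+\sum_t\theta_tZ_t(x)-\sum_\sigma\lambda_\sigma(e^{\phi_\sigma}-1).
\]
Expand the exponential. The linear term is
\[
\sum_\sigma\lambda_\sigma\phi_\sigma=-\sum_t\theta_th_t=-2\sum_t\ell_t\theta_t^2+O_*(1).
\]
Each frame ballot counts in at most one test, and the frame ballots that count in test $t$ have expected number $2\ell_t+O_*(N^7)$. So the frame contributes $\sum_t\ell_t\theta_t^2+O_*(N)$ to the quadratic term $\frac12\sum_\sigma\lambda_\sigma\phi_\sigma^2$. The higher terms total $O_*(N^{10}N^{-9})$. Therefore
\begin{equation}\label{eq:tilt}
I(x)=E(\pi)+I'(x)+\sum_t\theta_tZ_t(x)+O_*(N),
\end{equation}
which proves (a).

For (b), round each $\lambda'_\sigma$ to the nearest integer and then make two repairs.

First, consider the ballots that can count for some $a_i$. Among them, only handicap ballots and links can have $\phi_\sigma\ne0$, and their counts have moved from $\lambda$ by $O_*(N^5)$. The remaining $a_i$ have equal expected totals at the start of each step. So their totals now differ by less than some integer $D=O_*(N^5)$. Add $rD$ bullets for $a_{\pi(r)}$, for each $r$. This makes $a_{\pi(r)}$ strictly the lowest of them in step $r$.

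Second, expanding the exponential again gives
\[
Z_t(\lambda')=-h_t+\sum_\sigma\lambda_\sigma\zeta_{t\sigma}\phi_\sigma+O_*(N^4)
=-h_t+2\ell_t\theta_t+O_*(N^5)=O_*(N^5).
\]
Change the number of bullets for $\bar d_t$ by $O_*(N^5)$ so that $Z_t(x)=1$. These repairs do not interfere with one another.

Bullets have means of at least $M/3$, so \eqref{eq:quad} gives $I'(x)=O_*(1)$. By \eqref{eq:tilt}, $I(x)=E(\pi)+O_*(N)\le N^5$. Lemma~\ref{lem:order} and its proof now show that the inner count follows the schedule of $\pi$ without ties.

Finally, no ballot naming $c$ or a flag has changed from its expected count. The surviving flag receives $M/4$ from the other flag and $U$ from one selector of each item. So $F(x)=\frac54M+(16+k)U=x_c$.
\end{proof}

In the poll $\tau\lambda$, let $P_\pm$ be the probability that $\beta$ changes the winner from $f_\pm$ to $c$. Let $P_0$ be the probability of all other pivotal events. Let $E_-$ be the minimum of $E(\pi)$ over permutations with $\pi(1)$ blank, and let $E_+$ be the minimum over the rest.

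\begin{lemma}\label{lem:pivot}
Uniformly over integers $\tau\ge1$,
\[
-\frac1\tau\ln P_\pm=E_\pm+O_*(N),\qquad P_0\le e^{-\tau N^5/2}.
\]
Consequently $-\frac1\tau\ln p(\tau\lambda,\beta)=\min_\pi E(\pi)+O_*(N)$.
\end{lemma}

\begin{proof}
Suppose that $\beta$ is pivotal at $X$, and put $x=X/\tau$. Scaling does not affect the count, and $|x_c-F(x)|\le1$. By Lemma~\ref{lem:order}, either $I(x)>N^5$ or the inner count follows some schedule $\pi$ to the end. In the second case the displaced winner is the flag left by $\pi$, and every $Z_t(x)\ge0$. Then $I(x)\ge E(\pi)-O_*(N)$ by Lemma~\ref{lem:cost}(a). Lemma~\ref{lem:ld}(a) now gives the upper bounds on $P_\pm$ and $P_0$.

For the lower bounds, apply Lemma~\ref{lem:ld}(b) to the profile $x$ of Lemma~\ref{lem:cost}(b) for a minimizing $\pi$. At $\tau x$, the ballot is pivotal with probability at least $1/2$. In both directions, the logarithms of the prefactors, divided by $\tau$, are $O_*(\ln N)$.
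\end{proof}

\subsection{Ballots of length two}

It remains to choose weights and links that make $E(\pi)$ hard to minimize. An \emph{assignment system} has $k$ steps and $k$ items, some but not all of them blank. Each step $r$ has four \emph{terms} $t=(r,j)$, $j\in[4]$, each with a table $g_t:[k]\to\mathbb{Z}$ satisfying $|g_t|<H$. The $4k$ terms are partitioned into \emph{equations} $J$. A permutation $\pi$ is a \emph{solution} if
\[
\Phi(\pi)=\sum_J\Big(\sum_{t=(r,j)\in J}g_t(\pi(r))\Big)^2
\]
is zero.

The following reduction uses familiar tools. Grouping constraints and guessing multiplicities come from \citet{cygan17}. Packing consistency checks into the digits of a sum is as in \citet{patrascu10}.

\begin{lemma}\label{lem:sat}
Given a 3-CNF formula with $\nu$ clauses, one can list $2^{o(\nu)}$ assignment systems in time $2^{o(\nu)}$, each with $k=O(\nu/\log\nu)$ and $H=2^{o(\nu)}$, such that the following hold. Every system has a solution with $\pi(1)$ blank. The formula is satisfiable if and only if some system has a solution with $\pi(1)$ not blank.
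\end{lemma}

\begin{proof}
Take $\nu$ large. Split the at most $3\nu$ variables into $q=\lceil\nu^{1/4}\rceil$ blocks, each of size at most $w=\lceil3\nu/q\rceil$. Label each clause with a triple of blocks that contains its variables. Pack clauses with the same label into bundles of $\lfloor\frac16\log_2\nu\rfloor$ clauses, allowing one smaller bundle per label. The number of bundles is $k_0=O(\nu/\log\nu+q^3)=O(\nu/\log\nu)$.

A bundle has at most $\frac12\log_2\nu$ variables. If some bundle is unsatisfiable, output the empty list. Otherwise, list the satisfying assignments of each bundle as options $1,\dots,\lceil\sqrt\nu\rceil$, with repetition if necessary. Add a blank option $0$, which sets all of the bundle's variables to $0$.

Suppose that bundle $r$ takes option $o_r$. For a variable $y$, let $\Delta_y$ be the sum, over the bundles containing $y$, of the value that the bundle gives $y$ minus the value that the first such bundle gives it. The nonzero summands all have the same sign. So $\Delta_y=0$ exactly when the bundles agree on $y$. Also $|\Delta_y|<\nu$.

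Number the variables within each block by $\iota(y)=0,1,\dots$, and impose
\[
\sum_{y\text{ in the block}}\nu^{\iota(y)}\Delta_y=0\quad\text{for each block},\qquad
\sum_{r=1}^{k_0}\big(\one[o_r\ne0]-\one[o_1\ne0]\big)=0 .
\]
A block's equation forces all of its $\Delta_y$ to vanish, because the first nonzero one would have to be divisible by $\nu$. The last equation says that either every option is blank or none is. Each equation is a sum of functions of single options, and each bundle contributes to at most four equations. The contributions are less than $H=\nu^{w+1}=2^{o(\nu)}$ in absolute value.

Now make one system for each multiset of $k_0$ nonzero options. There are at most $(k_0+1)^{\lceil\sqrt\nu\rceil}=2^{o(\nu)}$ such multisets. The system has $k=2k_0$ items, of which $k_0$ carry the options in the multiset and $k_0$ are blank. For $r\le k_0$, the tables of step $r$ give the contributions of bundle $r$ under each item's option. Pad all $k$ steps to four terms with zero tables, each forming its own equation.

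Putting the blank items first gives a solution. A solution with $\pi(1)$ not blank gives consistent satisfying assignments to all bundles. Conversely, a satisfying assignment of the formula gives such a solution in the system for its multiset of options.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $L\ge2$]
Take one of these systems. Identify its terms with the first four tests of each step, and give them the weights
\[
\theta_t(i)=(H+g_t(i))N^{-3}.
\]
For every two terms $s<t$ in the same equation, add $N^8$ links $(d_s,\bar d_t)$ and $N^8$ links $(\bar d_s,d_t)$. These links are balanced, and every ballot in the poll has length at most two.

The two link types have $\phi_\sigma=\pm(\theta_t-\theta_s)$. Write $g_t$ for $g_t(\pi(r))$, and $J(t)$ for the equation containing $t$. The links contribute the following to \eqref{eq:E}:
\[
-N^2\sum_J\sum_{s<t\text{ in }J}(g_s-g_t)^2=N^2\Phi(\pi)-N^2\sum_t|J(t)|\,g_t^2 .
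\]

Everything in $E(\pi)$ except $N^2\Phi(\pi)$ is now a sum of quantities that each depend on one step and its item. The fifth test cancels them. For $t=(r,5)$, define $\theta_t(i)>0$ by
\begin{align*}
\ell_t\theta_t(i)^2={}&20H^2N^4-\sum_{s=(r,1)}^{(r,4)}\Big(\ell_s\theta_s(i)^2-N^2|J(s)|\,g_s(i)^2\Big)\\
&+\tfrac12N^2\,\one[r=1\text{ and $i$ is blank}].
\end{align*}
The right side lies between $3H^2N^4$ and $21H^2N^4$. So the weight exists and is $O_*(N^{-3})$, and its handicap is the ceiling of the square root of a known rational number. With $E_0=20kH^2N^4$, we obtain
\[
E(\pi)=E_0+N^2\Big(\Phi(\pi)+\tfrac12\one[\pi(1)\text{ is blank}]\Big).
\]

Thus $E_-=E_0+N^2/2$. Call the system \emph{good} if it has a solution with $\pi(1)$ not blank. Then $E_+=E_0$ for a good system, and $E_+\ge E_0+N^2$ otherwise. The errors in Lemma~\ref{lem:pivot} are at most $N^2/10$, so for every $\tau$,
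\[
\begin{array}{lll}
\text{good:} & -\frac1\tau\ln p(\tau\lambda,\beta)\le E_0+0.1N^2, & P_+>P_-,\\[3pt]
\text{not good:} & -\frac1\tau\ln p(\tau\lambda,\beta)\ge E_0+0.4N^2, & P_+<P_-.
\end{array}
\]

An algorithm for (b), run on $\lambda$, distinguishes these cases. For (c), give $f_+$ utility $-1$, give $f_-$ utility $1$, and give everyone else utility $0$. The expected gain from casting $\beta$ is exactly $P_+-P_-$, so its sign distinguishes them too.

For (a), let $n_0=\sum_\sigma\lambda_\sigma$, and use the poll $\tau\lambda$ with $\tau=n_0^{\lceil1/\varepsilon\rceil}$. Its size $n=\tau n_0$ satisfies $n^{1-\varepsilon}\le\tau$. The algorithm therefore finds $-\frac1\tau\ln p$ to within $1$, which again suffices.

In every case, $n=(2kH)^{O(1)}=2^{o(\nu)}$ and $\kappa=O(\nu/\log\nu)$. Running an algorithm that takes time $\kappa^{o(\kappa)}n^{O(1)}$ on all the systems of Lemma~\ref{lem:sat} would decide satisfiability in time $2^{o(\nu)}$, contrary to ETH.
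\end{proof}

\subsection{Ballots of length four}

The electorates just used are superpolynomial in $\kappa$. With longer links, polynomial ones suffice. I use the following result of \citet[Theorem~3 and the remark after it]{cygan17}. Unless ETH fails, no algorithm decides in time $k^{o(k)}$, for two graphs $G_1,G_2$ on $[k]$, whether some permutation maps every edge of $G_1$ to an edge of $G_2$.

\begin{proof}[Proof of the last sentence of Theorem~\ref{thm:lower}]
Take $H=1$, make one item blank, and set every weight to $N^{-3}$. For steps $r<r'$ and items $i\ne j$, let $Q_{rr'}(i,j)=-1$ if $rr'$ is an edge of $G_1$ and $ij$ is not an edge of $G_2$. Otherwise let $Q_{rr'}(i,j)=1$. Give each $a_i$ the sign $+1$ and each $b_i$ the sign $-1$.

For each such $r,r',i,j$, and each $\alpha\in\{a_i,b_i\}$ and $\alpha'\in\{a_j,b_j\}$, put
\[
s=(r,1),\qquad t=(r',1),\qquad\chi=\operatorname{sgn}(\alpha)\operatorname{sgn}(\alpha')\,Q_{rr'}(i,j).
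\]
Add $N^8$ links of each of two types:
\[
\begin{array}{lll}
(\alpha,d_s,\alpha',d_t), & (\alpha,\bar d_s,\alpha',\bar d_t) & \text{if }\chi=1,\\
(\alpha,d_s,\alpha',\bar d_t), & (\alpha,\bar d_s,\alpha',d_t) & \text{if }\chi=-1.
\end{array}
\]

These links are balanced. Each pair of types supports the two sides of a test equally. At the start of a step, a remaining $a_j$ holds the links that rank it first, together with those that rank it third and whose first two choices are out. Neither number depends on $j$.

Let $o_r(\alpha)\in\{0,1\}$ indicate that $\alpha$ is out during the tests of step $r$. Both types in a pair have $\phi_\sigma=\pm N^{-3}\big(o_r(\alpha)+\chi\,o_{r'}(\alpha)o_{r'}(\alpha')\big)$. Since $o_r\le o_{r'}$,
\[
N^6\phi_\sigma^2=o_r(\alpha)+o_{r'}(\alpha)o_{r'}(\alpha')+2\chi\,o_r(\alpha)o_{r'}(\alpha').
\]
Sum this over $i,j,\alpha,\alpha'$. By symmetry among the items, the first two terms give a number that does not depend on $\pi$. Because $o_r(a_i)-o_r(b_i)=\one[i=\pi(r)]$, the third gives $2Q_{rr'}(\pi(r),\pi(r'))$. Hence
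\[
E(\pi)=E_1+4N^2\cdot\#\{\text{edges of $G_1$ that $\pi$ maps to non-edges of $G_2$}\},
\]
where the constant $E_1$ can be found by evaluating at any one permutation.

By Lemma~\ref{lem:pivot}, an algorithm for (b) decides the graph problem. So does an algorithm for (a), with $\tau$ chosen as before. Here $\kappa=12k+3$, and $n$ is at most a power of $k$ that depends only on $\varepsilon$.
\end{proof}

\section{Pseudocode}

I finish with the matching algorithm. For a complete elimination order $A$, let $K_A$ be the cone of profiles at which, in every round, the candidate that $A$ drops has a weakly smallest total.

Suppose that $A$ and $A'$ have different winners and first differ at the remaining set $R$, where they drop $a$ and $a'$ respectively. Then $K_A\cap K_{A'}$ lies in the hyperplane $v_a(R,\cdot)=v_{a'}(R,\cdot)$. Call $K_A\cap K_{A'}$ a \emph{wall} if it has dimension $T-1$ and $\beta$ counts for $a$ in $R$.

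\begin{algorithm}[h]
\caption{Magnitude of the pivotal probability}
\begin{algorithmic}[1]
\State $m^*\gets\infty$
\For{each ordered pair $(A,A')$ of elimination orders with different winners}
\If{$K_A\cap K_{A'}$ is a wall}
\State $m^*\gets\min\big(m^*,\ \min\{I(x):x\in K_A\cap K_{A'}\}\big)$
\EndIf
\EndFor
\State \Return $m^*$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call each set $\{x:v_b(R',x)=v_{b'}(R',x)\}$, with $b\ne b'$ in $R'$, a \emph{tie hyperplane}. Since all bullets are present, a tie hyperplane determines the pair $\{b,b'\}$, and it is not a coordinate hyperplane.

First, every wall supplies pivotal profiles. The positive rational points that lie on only one tie hyperplane are dense in the wall. Let $y$ be such a point, and take integer profiles $X_\tau$ on the ray through $y$ with $X_\tau/\tau\to y$. For large $\tau$, every comparison at $X_\tau$ that is not between $a$ and $a'$ is decided by more than one vote.

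The count therefore follows the common beginning of $A$ and $A'$, and then $a$ and $a'$ tie for last place. With probability $1/2$ the priority order drops $a$, and the count follows $A$. With $\beta$ added, it follows $A'$. Lemma~\ref{lem:ld}(b) and continuity give
\[
\limsup_{\tau\to\infty}-\frac1\tau\ln p(\tau\lambda,\beta)\le m^* .
\]

Conversely, let $\beta$ be pivotal at an integer profile $X$ under some priority order. Choose a positive vector $\eta$ whose coordinates sum to less than $1$. Order its bullet coordinates by priority, with gaps that exceed the sum of its other coordinates. These conditions define a nonempty open set. The counts at $X+\eta$ and $X+\eta+\one_\beta$, where $\one_\beta$ is the unit vector of $\beta$, have no ties and reproduce the two original counts.

For almost every such $\eta$, the segment between these profiles avoids all intersections of two distinct tie hyperplanes. So the winner changes at a positive point that lies on exactly one tie hyperplane. That hyperplane cuts a small ball around the point into two halves, with constant orders $A$ before the crossing and $A'$ after it. The disc between the halves lies in $K_A\cap K_{A'}$, which thus has dimension $T-1$. Where the orders first differ, $v_a-v_{a'}$ turns from negative to positive in the direction $\one_\beta$. So $\beta$ counts for $a$, and $K_A\cap K_{A'}$ is a wall.

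Every pivotal $X$ is therefore within $\ell_1$-distance $2$ of a wall. Walls exist, because $\beta$ is pivotal at the empty profile under a suitable priority order. Since walls are closed cones and $I$ is continuous with compact sublevel sets, $I(X/\tau)\ge m^*-o(1)$ uniformly over pivotal $X$. Lemma~\ref{lem:ld}(a) gives
\[
\liminf_{\tau\to\infty}-\frac1\tau\ln p(\tau\lambda,\beta)\ge m^* .
\]

Each cone is given by $O(\kappa^2+T)$ inequalities with coefficients in $\{0,\pm1\}$, so its dimension can be found by linear programming. Since $I(0)=n$, the minimizer of $I$ on the cone lies in $[0,9n]^T$. The ellipsoid method minimizes this convex function over the resulting rational polytope, to within $\delta$, in time polynomial in the input length and $\log(1/\delta)$ \citep{gls88}. There are at most $(\kappa!)^2$ pairs of orders.
\end{proof}

When $L=1$ and $\beta=(c)$, the order of the early eliminations is irrelevant. Then $\kappa-1$ convex programs suffice, one for each rival with whom $c$ could share first place. The jump from polynomial to factorial time thus occurs between the first and second lines of the ballot.

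\section{Conclusion}

Baltz suspected that the size of his formula reflects something inherent in IRV. Under ETH that suspicion is correct for the true pivotal probability, although the formula itself can be shortened to a single-exponential recursion. The independence assumptions discard the very information that makes the problem hard. Once that information is restored, the worst-case cost of finding the magnitude is $\kappa^{\Theta(\kappa)}$, up to polynomial factors, for every ballot length $L\ge2$. Short ballots do not remove this cost. Nor does ignoring indirect pivotality, since in the hard elections our voter can only ever elect the one candidate whom she names.

These results have limits. The lower bound concerns finely tuned elections with many candidates, and does not say that typical polls are hard. It concerns relative error, which is what matters when a voter weighs one rare event against another; simulation already estimates $p$ to small additive error. The matching algorithm computes the magnitude, and not $p$ at a given finite $n$. I also leave open whether the factorial bound holds for $L=2$ or $L=3$ when the electorate is only polynomial in $\kappa$.

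\end{document}
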